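# Worst-Case Limits of Pruning for Regular Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the search for optimal parent sets in Bayesian network structure learning (BNSL) can be pruned. A procedure that finds the best parent set within every set of candidates must keep each set that scores higher than all of its proper subsets. We say that such a set survives. Suzuki and Kawahara observed that the quotient score based on Jeffreys' prior is pruned almost as well as MDL, and hypothesized that regular scores are cheaper to optimize than non-regular ones.

We determine, up to constant factors, the least number of examples with which half of the subsets of $m$ candidate parents can survive. For their score and for the quotient normalized maximum likelihood, it is $\Theta(m^2)$ if the child is binary and $\Theta(m)$ if the child takes any fixed larger number of values. For MDL it is at least exponential in $m$. In one direction, we construct data on which almost all subsets survive under these two regular scores, while almost none survive under the non-regular BDeu. Thus the hypothesis fails in the worst case, even for the best possible pruning rules. In the other direction, we combine regularity with the multi-switching lemma of circuit complexity to show that, for a binary child, any such data must have quadratically many examples.

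## 1 INTRODUCTION

We study the problem of choosing a Bayesian network (BN) from $n$ examples of $m+1$ discrete variables. In score based structure learning (BNSL), a variable $X$ with parent set $S$ receives a score $Q^n(X|S)$, and we seek a directed acyclic graph that maximizes the product of the scores. Exact procedures usually find the optimal parent sets first and then order the variables (Silander and Myllymäki, 2006). Each variable has $2^m$ possible parent sets, so the first step relies on pruning.

How much can be pruned depends on the score. For the minimum description length (MDL), (Suzuki, 1996) and (Tian, 2000) gave branch and bound procedures; (de Campos and Ji, 2011) showed that $O(\log n)$ parents suffice; and (de Campos et al., 2018) added rules based on entropy. For the Bayesian Dirichlet equivalent uniform (BDeu) score, (de Campos and Ji, 2011) gave a pruning rule, which (Correia et al., 2020) sharpened.

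Our starting point is (Suzuki and Kawahara, 2017). They call a score *regular* if adding variables to a parent set that already determines $X$ in the data never raises the score. The BDeu is not regular (Suzuki, 2017). They proved that the quotient score based on Jeffreys' prior is regular, and derived a pruning rule for it whose efficiency in experiments was close to that of MDL. They proposed, without proof, that regularity is what makes pruning efficient. Later, (Silander et al., 2018) proved that the quotient normalized maximum likelihood (qNML) is regular as well.

In this paper, we ask what the best possible pruning rule could achieve. A set that scores higher than all of its proper subsets is the optimal parent set when the candidates are its own members, so it cannot be discarded in the first step. We say that it *survives*. Let $n^*(m)$ be the least $n$ such that, for some $n$ examples, at least half of the $2^m$ sets survive. Our main result is the third row of Table 1. The other rows are elementary and are given for comparison.

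Table 1: The least number $n^*(m)$ of examples with which half of the parent sets can survive. The number $\alpha$ of values of $X$ is fixed, and $m\to\infty$.

| Score | Regular | $\alpha=2$ | $\alpha\ge3$ |
|---|---|---|---|
| BDeu | no | $2$ | $2$ |
| Conditional Jeffreys' | yes | $\Theta(m)$ | $\Theta(m)$ |
| **Quotient Jeffreys', qNML** | yes | $\Theta(m^2)$ | $\Theta(m)$ |
| MDL | yes | $\Omega(2^{m/2})$ | $\Omega(2^{m/2})$ |

More precisely, we prove the following for both quotient scores, fixed $\alpha$, and all large $m$.

1. On some data with $n=m+1$, branch and bound prunes nothing, whichever bound it uses (Theorem 1).
2. For each $\epsilon>0$, on some binary data with $n=O(m)$, at least $2^{(1-\epsilon)m}$ sets survive and occur as the parent set of $X$ in an optimal BN (Theorem 2).
3. On some data with $n=O(m^2)$ for $\alpha=2$, or $n=O(m)$ for $\alpha\ge3$, almost all sets survive (Theorem 3). On the same data, almost none survive under the BDeu (Theorem 5).
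4. Neither order of magnitude in item 3 can be lowered (Theorem 4).

The closest earlier lower bounds that we know of are those of (Koivisto, 2006), who proved that finding one optimal parent set is LOGSNP-hard for MDL and NP-hard for the normalized maximum likelihood. Our bounds need no complexity assumption, because they count the sets that must be kept. We know of no earlier bounds of this kind for the quotient scores.

The rest of the paper proceeds as follows: Section 2 reviews the scores, branch and bound, and a result on random restrictions; Section 3.1 gives basic estimates; Sections 3.2 and 3.3 contain the constructions; Section 3.4 proves the converse; Section 4 compares the quotient scores with the other criteria; and Section 5 discusses the scope of the results and future work.

## 2 BACKGROUND

In this section, we fix the notation and state the known results used in Section 3.

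### 2.1 CONDITIONAL AND QUOTIENT SCORES

Let $X$ take values in $\{0,\dots,\alpha-1\}$ with $\alpha\ge2$, and let $W=\{Y_1,\dots,Y_m\}$ be the other variables, each with at least two possible values. For $S\subseteq W$, let $\sigma(S)\ge2^{|S|}$ be the number of possible values of $S$. The examples that agree on $S$ form a *state* of $S$, and $d(S)$ denotes the number of (nonempty) states. A state $s$ has $c(s)$ examples, of which $c(x,s)$ have $X=x$. The prior over structures is uniform. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ may depend on $\alpha$ and on other fixed parameters.

With $(a)_c:=a(a+1)\cdots(a+c-1)$, the conditional scores are

$$Q^n(X|S)=\prod_s\frac{\prod_x(a)_{c(x,s)}}{(\alpha a)_{c(s)}}\ .\tag{1}$$

Jeffreys' prior has $a=1/2$, and the BDeu has $a=\delta/(\alpha\sigma(S))$ for a constant $\delta>0$. MDL minimizes $nH(X|S)+\frac{(\alpha-1)\sigma(S)}{2}\log n$, where $H$ is the empirical conditional entropy, and we take the negative of this quantity as its score.

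The two quotient scores have a common form. Let $\psi(0)=1$, and for $c\ge1$ let

$$\psi(c)=1\cdot3\cdots(2c-1)\ \text{ (Jeffreys')},\qquad\psi(c)=c^c\ \text{ (qNML)}.$$

Let $C(K):=\sum_{z\in\{1,\dots,K\}^n}\prod_{v=1}^K\psi(c_v)$, where $c_v$ is the number of occurrences of $v$ in $z$. The score of a set is $Q^n(S)=\prod_s\psi(c(s))/C(\sigma(S))$, and the quotient $Q^n(S\cup\{X\})/Q^n(S)$ equals

$$Q^n(X|S)=R(\sigma(S))\,F(S)\ ,\tag{2}$$

where

$$R(\sigma):=\frac{C(\sigma)}{C(\alpha\sigma)},\qquad F(S):=\prod_sf\big(c(0,s),\dots,c(\alpha-1,s)\big),\qquad f(c_0,\dots,c_{\alpha-1}):=\frac{\prod_x\psi(c_x)}{\psi(\sum_xc_x)}.$$

We omit zero arguments of $f$.

### 2.2 BRANCH AND BOUND AND SURVIVING SETS

The task in (Suzuki and Kawahara, 2017) is to find, for every $S\subseteq W$, a set $\pi(S)\subseteq S$ that maximizes $Q^n(X|\cdot)$. Branch and bound uses an upper bound on $\max_{T\supseteq S}Q^n(X|T)$. It skips $S$ and its supersets if the score of a proper subset of $S$ reaches this bound. Their bound is $R(\sigma(S))$, and they measure efficiency by the fraction $r$ of the $2^m$ scores that are computed.

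**Definition 1** A set $S\subseteq W$ *survives* if $Q^n(X|S)>Q^n(X|U)$ for all $U\subsetneq S$. The fraction of the subsets of $W$ that survive is denoted by $r_*$.

The surviving sets form the usual list of candidate parent sets (Teyssier and Koller, 2005; Correia et al., 2020). If $S$ survives, then necessarily $\pi(S)=S$. Conversely, an inclusion-minimal maximizer within any set survives. Thus $r_*$ is exactly the fraction that an ideal pruning rule would keep, and $r\ge r_*$ for every bound.

### 2.3 RANDOM RESTRICTIONS

For the converse, we need the multi-switching lemma of (Håstad, 2014). We use the form in Lemma 2 of (Lyu, 2022), specialized to a truly random restriction and negated so that it applies to conjunctive normal forms (CNFs). The size of a formula is its number of wires.

**Proposition 1** Let $\Phi_1,\dots,\Phi_M$ be CNFs of size at most $M$ whose clauses have at most $k$ literals, and let $t,\ell\ge1$ be integers. Leave each variable free independently with probability $\rho$, and fix the others to uniformly random values. Except with probability at most $4M^{t/\ell}(24\rho k)^t$, there is a decision tree of depth at most $t$ on the free variables such that, at each of its leaves, every $\Phi_j$ has a decision tree of depth at most $\ell$.

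## 3 LIMITS OF PRUNING FOR THE QUOTIENT SCORES

In this section, $Q^n$ is either of the two quotient scores (2).

### 3.1 SMALL AND LARGE PARENT SETS

We first illustrate how the quotient scores differ from MDL.

Table 2: Data with $n=4$, $m=3$, and $\alpha=2$.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $X$ | 1 | 0 | 1 | 0 |
| $Y_1$ | 1 | 0 | 0 | 0 |
| $Y_2$ | 1 | 1 | 0 | 0 |
| $Y_3$ | 1 | 1 | 1 | 0 |

For Table 2 and Jeffreys' prior, the best quotient scores with zero, one, two, and three parents are $3/128$, $1/25$, $1/21$, and $7/66$. Hence $W$ itself is optimal. The reason is that the penalty $-\log R(\sigma)$ never exceeds $n\log\alpha$, whereas the MDL penalty grows linearly in $\sigma$.

The conditional Jeffreys' score of $W$ here is $1/16<7/66$. Thus inequality (9) and Theorem 3 of (Suzuki and Kawahara, 2017), which compare the quotient and conditional scores and their bounds, do not hold for all data. We use neither, and the validity of the bound $R(\sigma(S))$ is not affected.

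The next lemma collects the estimates that we need. The monotonicity of $R$ underlies the regularity results of (Suzuki and Kawahara, 2017) and (Silander et al., 2018).

**Lemma 1**

(a) The function $f$ is nonincreasing in each argument, and equals one if at most one argument is nonzero. We have $f(b,c)\le1/(1+bc)$. The quantity $(u+1)f(u,1)$ is nonincreasing in $u$ and is at least $1/3$.

(b) $f(c_0,\dots,c_{\alpha-1})=\Theta\big(\prod_x(c_x/c)^{c_x}\big)$, where $c=\sum_xc_x\ge1$.

(c) The function $R$ is nonincreasing, and $1\le\alpha^nR(\sigma)\le e^{3n^2/\sigma}$.

(d) $R(\sigma)\le(\alpha\sigma/n)^{(\alpha-1)\sigma/2}$ for every even $\sigma$, and $R(\sigma)=\Theta(n^{-(\alpha-1)\sigma/2})$ for every fixed $\sigma$.

Proof: See Appendix A.

A *conflict* of $S$ is a pair of examples that lie in the same state of $S$ and have different values of $X$. Let $u(S)$ be the number of conflicts. By Lemma 1 (a), $F(S)=1$ if $u(S)=0$, and $F(S)\le1/2$ otherwise.

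We call $U$ *large* if $\sigma(U)\ge n^4$, and *small* otherwise. A small set has $|U|<4\log_2n$. For a large set, Lemma 1 (c) gives

$$F(U)\le\alpha^nQ^n(X|U)\le e^{3/n^2}F(U)\ ,\tag{3}$$

and the left inequality holds for every set. Large sets are therefore compared almost entirely by their fit $F$.

To control the small sets, we make them nearly uninformative. A state is *balanced* if all $\alpha$ values of $X$ occur in it equally often.

**Lemma 2** Fix $A>0$. Suppose that, after some $q$ examples are deleted, every state of $U$ is balanced or empty, and that

$$d(U)+q\le A\min\{\sigma(U),n^{2/3}\}\ .\tag{4}$$

Then $\alpha^nQ^n(X|U)$ is $O(n^{-(\alpha-1)/2})$ if $U$ is empty, and $O(n^{-(\alpha-1)})$ otherwise. The constants depend only on $A$ and $\alpha$.

Proof: By Lemma 1 (a), deleting examples does not decrease $F$. By (b), a balanced state with $c$ examples contributes $O(\alpha^{-c})$. Hence $\alpha^nF(U)\le e^{O(d(U)+q)}$. For the empty set, the claim follows from (d) with $\sigma=1$.

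Otherwise, let $\tau\ge2$ be the largest even integer not exceeding the minimum in (4), so that $d(U)+q\le2A\tau$. Since $R(\sigma(U))\le R(\tau)$, (d) gives

$$\alpha^nQ^n(X|U)\le(A'\tau/n)^{(\alpha-1)\tau/2}$$

for a constant $A'$. This is $O(n^{-(\alpha-1)})$ for $\tau=2,4$. For $\tau\ge6$ and large $n$, it is at most $(A'n^{-1/3})^{3(\alpha-1)}$, which completes the proof.

In particular, if $U$ is small and $d(U)+q=O(|U|+1)$, then (4) holds, and $Q^n(X|U)<\alpha^{-n}$ for large $n$.

Finally, we record the restriction that regularity places on a surviving set.

**Lemma 3** If $S$ survives, then $u(S\setminus\{Y\})>u(S)$ for every $Y\in S$. In particular, $|S|\le n-1$.

Proof: Suppose that $u(S\setminus\{Y\})=u(S)$. If $Y$ splits a state of $S\setminus\{Y\}$, any two examples in different parts have the same value of $X$, so $X$ is constant on the whole state. Hence $F(S\setminus\{Y\})=F(S)$. Since $R$ is nonincreasing, $S$ does not survive.

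Each variable of a surviving set thus separates two examples that the other variables do not. Adding the variables one at a time increases the number of states at every step, so $|S|\le n-1$.

### 3.2 LINEARLY MANY EXAMPLES

In this subsection, we give two constructions with $n=O(m)$. The first extends Table 2 and shows that the bound $n-1$ in Lemma 3 is attained.

**Theorem 1** For fixed $\alpha$ and all large $m$, there are $n=m+1$ examples with binary $Y_1,\dots,Y_m$ for which $W$ is the unique maximizer of $Q^n(X|\cdot)$. On these data, branch and bound has $r=1$ for every valid bound.

Proof: In example $i$, let $X=i\bmod\alpha$, and let $Y_j=1$ if and only if $i\le j$. The states of $U$ are $|U|+1$ intervals of examples. The set $W$ has no conflict, so its score is at least $\alpha^{-n}$.

Every $U\subsetneq W$ has a conflict. If $U$ is large, (3) gives $Q^n(X|U)<\alpha^{-n}$. If $U$ is small, we balance each interval by deleting at most $\alpha-1$ examples. Then $d(U)+q\le\alpha(|U|+1)$, and Lemma 2 gives the same inequality. Finally, a valid bound is always at least $Q^n(X|W)$, which no proper subset of $W$ reaches.

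Theorem 1 concerns only one way of searching. The next theorem concerns the output itself, and also the complete BN. It uses a standard hypergraph with many minimal transversals (see Cochefert et al., 2016).

**Theorem 2** For fixed $\epsilon>0$ and all large $m$, there are $n=O(m)$ examples of binary variables for which at least $2^{(1-\epsilon)m}$ sets both survive and are the parent set of $X$ in some optimal BN. In every optimal BN for these data, $X$ has at least $m/2-O(1)$ parents.

Proof: Fix an integer $h$, and choose $G=\lfloor m/(2h)\rfloor$ disjoint groups of $2h$ variables in $W$. For each subset $E$ of $h+1$ variables within a group, we create two examples. In the first, exactly the variables in $E\cup\{X\}$ are one. In the second, all variables are zero. Then $n=\Theta(m)$, and each $Y_j$ is one in at most $w:=4^h$ examples.

A set $U\subseteq W$ has no conflict if and only if it has at least $h$ variables in each group, and its score is then $R(\sigma(U))\ge2^{-n}$. Every other set scores less than $2^{-n}$. For large sets this follows from (3). For small sets it follows from Lemma 2, after deleting the at most $w|U|$ examples that are nonzero on $U$ and equally many all-zero examples.

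Consequently, the $\binom{2h}{h}^G$ sets that consist of exactly $h$ variables from each group survive and maximize $Q^n(X|\cdot)$. If $h$ is large enough, there are at least $2^{(1-\epsilon)m}$ of them.

It remains to show that $X$ has no child in an optimal BN. Its parent set must then be a maximizer, and can be replaced by any other maximizer. Let $Y\in W$ have a parent set $U\ni X$. We show that a proper subset of $U$ is better for $Y$.

By Lemma 1 (b) and (d), $Q^n(Y)=\Omega(n^{-w-1/2})$. If $\sigma(U)\ge2w+2$, then $Q^n(Y|U)\le R(2w+2)=O(n^{-w-1})$, so the empty set is better.

Otherwise, $|U|$ is bounded. Put $U'=U\setminus\{X\}$, and let $b\le w$ be the number of examples that have $Y=1$ and are zero on $U'$. For both $U$ and $U'$, each state that is zero on $U'$ has $\Theta(n)$ examples, and the other states have $O(1)$ examples in total. By Lemma 1 (b), the factor $F$ for the child $Y$ is $\Theta(n^{-b})$ in both cases. Since $R(\sigma(U))=o(R(\sigma(U')))$, the set $U'$ is better, which completes the proof.

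### 3.3 DATA ON WHICH ALMOST EVERY SET SURVIVES

The sets found in Theorem 2 are still a vanishing fraction of all sets. To make a typical set survive, we arrange that it nearly determines $X$ and that each of its variables removes exactly one conflict.

**Theorem 3** For fixed $\alpha$ and all large $m$, there are $n$ examples with binary $Y_1,\dots,Y_m$ for which

$$r_*\ge1-\exp(-m^{1/3})\ ,$$

where $n=O(m^2)$ if $\alpha=2$, and $n=O(m)$ if $\alpha\ge3$.

Proof: We construct the data, evaluate a typical set, and compare it with its large and small subsets.

*Construction.* There is a set of $\Omega(\sqrt m)$ integers in $[0,m/2)$, containing zero, whose nonzero differences are all distinct (Erdős and Turán, 1941). Its translates modulo $m$ give sets $L_1,\dots,L_m\subseteq W$ of size $\Omega(\sqrt m)$ such that

$$Y_j\in L_j,\qquad|L_j\cap L_{j'}|\le1\quad(j\ne j')\ .\tag{5}$$

Let $B\ge\alpha^2$ be a constant to be chosen below. Let $g$ be the least integer with $2^g\ge Bm$ if $\alpha=2$, and the least integer with $\alpha^g\ge B$ if $\alpha\ge3$. In each $L_j\setminus\{Y_j\}$, choose disjoint *blocks* $L_j(t,v)$, for $1\le t\le g$ and $1\le v\le\alpha-1$, each of size $\Omega(\sqrt m/\log m)$.

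For each $j$ and each $z\in\{0,\dots,\alpha-1\}^g$, we create an example $(j,z)$. It has $X=z_1+\dots+z_g\bmod\alpha$, and the variables of $W$ that equal one are exactly those in

$$\{Y_j\}\cup\bigcup_{t:\,z_t\ne0}L_j(t,z_t)\ .$$

We call the examples with a given $j$ the $j$-th *family*. We also add one *extra* example, which has $X=1$ and is zero on $W$. Then $n=m\alpha^g+1$ has the stated order, and in both cases

$$g\ge2,\qquad\alpha^g=O(\sqrt n),\qquad n^{(\alpha-1)/2}\ge\sqrt B\,m\ .\tag{6}$$

*Typical sets.* Call $S$ *ample* if it has at least two variables in every block. There are $O(m\log m)$ blocks, so all but a fraction $\exp(-\Omega(\sqrt m/\log m))$ of the sets have at least three variables in every block. It thus suffices to show that every ample set survives.

Let $S$ be ample. An example $(j,z)$ with $z\ne0$ has at least two ones in $S$. Their positions determine $j$ by (5), and then determine $z$ because $S$ meets every block. The only one of example $(j,0)$ is at $Y_j$. Hence every state of $S$ is a single example, except possibly the all-zero state. That state consists of the extra example and the $u:=m-|S|$ examples $(j,0)$ with $Y_j\notin S$. By Lemma 1 (a) and (c),

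$$\alpha^nQ^n(X|S)\ge F(S)=f(u,1)\ge\frac1{3m}\ .\tag{7}$$

*Large subsets.* For any $U\subsetneq S$, the all-zero state contains the extra example and at least $u+1$ examples with $X=0$. Lemma 1 (a) gives

$$F(U)\le f(u+1,1)\le\frac{u+1}{u+2}f(u,1)\le e^{-1/(m+2)}f(u,1)\ .$$

Since $3/n^2<1/(m+2)$, (3) and (7) imply $Q^n(X|U)<Q^n(X|S)$ when $U$ is large.

*Small subsets.* Say that $U$ *opens* family $j$ if, for every $t$, it meets one of the blocks $L_j(t,\cdot)$. If $U$ does not open family $j$, some coordinate $z_t$ has no effect on the values of $U$ in that family. By varying $z_t$, we see that the family contributes each value of $X$ equally often to each state. We can therefore balance all states by deleting the opened families and the extra example. Let $q$ be the number of deleted examples. We verify (4) for small $U$.

By (5), at most $|U|^2$ indices $j$ satisfy $|U\cap L_j|\ge2$, and these include all opened families. Examples in the other families have at most a single one in $U$. Thus

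$$d(U)+q\le2+|U|+2|U|^2\alpha^g\ .$$

By (6), this is $O(\sqrt n\log^2n)=O(n^{2/3})$. For $\alpha\ge3$ it is also $O(\sigma(U))$, because $g$ is constant.

For $\alpha=2$, it remains to treat $\sigma(U)\le n^{2/3}$. Opening two families would require $|U|\ge2g-1$ by (5), and hence $\sigma(U)\ge4^g/2\ge n$. So at most one family is opened, and if one is, then $2^g\le\sigma(U)$. Hence $d(U)+q\le2\sigma(U)+1$, and (4) holds in all cases.

For a nonempty small $U$, Lemma 2 and (6) now give $\alpha^nQ^n(X|U)=O(m^{-2})$, which is below (7). For the empty set, $d(U)+q=2$, so

$$\alpha^nQ^n(X)\le A_0\,n^{-(\alpha-1)/2}\le\frac{A_0}{\sqrt B\,m}\ ,$$

where $A_0$ depends only on $\alpha$. Choosing $B>9A_0^2$ puts this below (7) as well, which completes the proof.

### 3.4 A MATCHING CONVERSE

In this subsection, we prove that no construction can use substantially fewer examples than Theorem 3. The variables in $W$ need not be binary.

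**Theorem 4**

(i) For any $\alpha$ and any data with $n\le m/3$, we have $r_*\le e^{-m/18}$.

(ii) Let $\alpha=2$. For every $0<\eta<1$ there is $\lambda>0$ such that, for all large $m$ and any data with $n\le\lambda m^2$,
$$r_*\le\exp(-m^{1-\eta})\ .$$

Part (ii) rests on a statement about hypergraphs. Consider a list of subsets of $W$, called *edges*, in which repetitions and empty edges are allowed. A set $S$ *misses* an edge $D$ if $D\cap S=\emptyset$. It is *irredundant* if every $y\in S$ has a *private edge*, that is, an edge $D$ with $D\cap S=\{y\}$.

If the edges are the $m$ singletons, every set is irredundant, and a typical set misses about $m/2$ edges. The next lemma shows that, with polynomially many edges, a linear number of missed edges is unavoidable.

**Lemma 4** For every $0<\eta<1$ there is $\epsilon>0$ such that the following holds for all large $m$. For any list of at most $m^4$ edges, the fraction of sets $S\subseteq W$ that are irredundant and miss at most $\epsilon m$ edges is at most $\exp(-m^{1-\eta})$.

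Proof: See Appendix B.

Proof of Theorem 4: By Hoeffding's inequality, the fraction of sets with $|S|\le m/3$ is at most $e^{-m/18}$. Together with Lemma 3, this proves (i).

For (ii), we take $\lambda\le1$. For each pair of examples with different values of $X$, create the edge that consists of the variables of $W$ on which they differ. These are the difference sets used in the inference of functional dependencies (Mannila and Räihä, 1994). There are at most $n^2\le m^4$ edges, and $S$ misses exactly $u(S)$ of them. By Lemma 3, every surviving set is irredundant.

Suppose that $S$ survives and $|S|>m/3$. Lemma 1 (b) and (d) give $Q^n(X)=\Omega(2^{-n}/\sqrt n)$. For large $m$, Lemma 1 (a) and (c) give

$$Q^n(X|S)\le2^{1-n}\prod_s\frac1{1+c(0,s)c(1,s)}\le\frac{2^{1-n}}{1+u(S)}\ .$$

Since $S$ scores higher than the empty set, $u(S)\le A_1\sqrt n\le A_1\sqrt\lambda\,m$ for an absolute constant $A_1$. Take $\epsilon$ from Lemma 4 with $\eta/2$ in place of $\eta$, and choose $\lambda\le(\epsilon/A_1)^2$. Then $r_*\le e^{-m/18}+\exp(-m^{1-\eta/2})$, which completes the proof.

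Theorems 3 and 4 give the third row of Table 1.

## 4 COMPARISON WITH THE OTHER SCORES

In this section, we first compare the worst cases of the criteria, and then compare the criteria on the same data.

### 4.1 THE REMAINING ROWS OF TABLE 1

**Proposition 2** For fixed $\alpha$ and $m\ge2$, the value $n^*(m)$ is $2$ for the BDeu, $\Theta(m)$ for the conditional Jeffreys' score, and $\Omega(2^{m/2})$ for MDL.

Proof: For the BDeu and $n=1$, all sets have the same score. For two identical examples, (1) equals $(1+a)/(\alpha(1+\alpha a))$. This increases strictly with $\sigma(S)$, so all sets survive. It is an instance of the irregularity found by (Suzuki, 2017).

The conditional Jeffreys' score depends on $S$ only through its states. Each variable of a surviving set therefore splits a state of the others, so $|S|\le n-1$ and $n^*(m)=\Omega(m)$. Conversely, take $N=(\alpha-1)m$ all-zero examples and, for each $j$, one example in which exactly $X$ and $Y_j$ are one. Adding a variable to a set of size $m-u$, where $1\le u\le m$, multiplies (1) by

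$$\frac{N+u-1+\alpha/2}{\alpha(u-1/2)}>1\ .$$

Thus all sets survive with $n=\alpha m$.

For MDL, we use the familiar comparison with the empty set. A nonempty surviving set requires $n\ge2$ and $\frac12(\alpha-1)(\sigma(S)-1)\log n<n\log\alpha$, so that

$$2^{|S|}\le\sigma(S)\le2n\ .\tag{8}$$

If half of the sets survive, one of them has at least $\lfloor m/2\rfloor$ variables, which completes the proof.

### 4.2 BDeu AND THE QUOTIENT SCORES ON THE SAME DATA

For $\alpha=2$, Table 1 ranks the criteria in the same order as the experiments of (Suzuki and Kawahara, 2017). On particular data, however, the order of the BDeu and the quotient scores can be reversed completely.

**Theorem 5** Fix $\alpha$ and $\delta>0$. For all large $m$, the data of Theorem 3 have $r_*\le\exp(-m^{1/3})$ under both the BDeu and MDL.

Proof: For MDL, (8) leaves only $m^{O(\log m)}$ sets.

For the BDeu, let $S\ne W$ be ample, and put $u=m-|S|\ge1$. By (5), $\binom{|S|}2\ge m$, so $a=\delta2^{-|S|}/\alpha$ satisfies $am\to0$. The states of $S$ were found in the proof of Theorem 3. Substituting them into (1) gives, uniformly in $S$,

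$$Q^n(X|S)=\alpha^{-(n-u-1)}\,\frac{a\,(a)_u}{(\alpha a)_{u+1}}=(1+o(1))\,\frac{\alpha^{u-n}a}{u}\ .$$

Suppose that $S$ has at least three variables in every block. Removing any variable leaves an ample set, doubles $a$, and increases $u$ by one. The score is multiplied by $(1+o(1))\,2\alpha u/(u+1)>1$, so $S$ does not survive. The remaining sets, including $W$, form a fraction $\exp(-\Omega(\sqrt m/\log m))$, which completes the proof.

## 5 CONCLUDING REMARKS

We determined, up to constant factors, how many examples are needed before pruning can fail to discard half of the parent sets. For a binary child, the two quotient scores guarantee that almost all sets can be discarded until $n$ is of order $m^2$. No pruning rule can extend this guarantee beyond that order, whereas for MDL it holds up to exponential $n$. The $O(1)$ agreement with MDL in Theorem 4 of (Suzuki and Kawahara, 2017) is not uniform in $\sigma(S)$. They suspected that this causes the small loss of efficiency in their experiments, and our results show that the loss can be exponential.

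Our lower bounds concern exact search on constructed data with a uniform prior over structures. They do not contradict the experiments, and they do not rule out efficient approximate search. Theorem 4 bounds the number of surviving sets and not the time needed to list them.

It remains open whether $n^*(m)/m^2$ converges for a binary child, and to what limit. It would also be useful to know how Table 1 changes when the prior over structures penalizes each edge.

## APPENDIX A: PROOF OF LEMMA 1

Let $\theta(i):=\psi(i+1)/\psi(i)$. The ratio $\theta(i)/(i+1)$ is $(2i+1)/(i+1)$ for Jeffreys' prior and $(1+1/i)^i$ for qNML. In both cases it equals one at $i=0$, is nondecreasing, and is less than three.

(a) If at most one argument is nonzero, $f=1$ by definition. Increasing $c_x$ by one multiplies $f$ by $\theta(c_x)/\theta(\sum_{x'}c_{x'})\le1$. Next,

$$\frac1{f(b,c)}=\prod_{i=0}^{c-1}\frac{\theta(b+i)}{\theta(i)}\ge\binom{b+c}c\ge1+bc\ .$$

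The last claim follows from $f(u,1)=1/\theta(u)$.

(b) For qNML this is an identity. For Jeffreys' prior it follows from Stirling's formula in the form

$$1\cdot3\cdots(2c-1)=\Theta\big((2/e)^cc^c\big)\ .\tag{9}$$

(c) If $\psi(c)$ is replaced by $\prod_{i<c}(1+\beta i)$, summing over one symbol at a time shows that $C(K)$ becomes $\prod_{i<n}(K+\beta i)$. Jeffreys' prior is the case $\beta=2$. Since $1\le\theta(i)\le1+5i$ for both scores, we obtain $K^n\le C(K)\le K^ne^{3n^2/K}$. This gives the upper bound on $R$, and shows that $R(\sigma)\to\alpha^{-n}$ as $\sigma\to\infty$.

For qNML, $\prod_vc_v^{c_v}$ counts the maps $\phi$ from $\{1,\dots,n\}$ to itself with $z_{\phi(i)}=z_i$ for all $i$. Hence $C(K)=\sum_\phi K^{\nu(\phi)}$, where $\nu(\phi)$ is the number of connected components of $\phi$. This is the tree polynomial of (Knuth and Pittel, 1989).

For both scores, therefore, $C$ is a polynomial with nonnegative coefficients, so $\log C(e^y)$ is convex in $y$. It follows that $R$ is nonincreasing, and hence at least its limit $\alpha^{-n}$.

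(d) We have $C(K+2)\ge(n/K)C(K)$. For Jeffreys' prior, the ratio $C(K+2)/C(K)$ is $(K+2n)/K$. For qNML, we use the recurrence $C(K+2)=C(K+1)+(n/K)C(K)$ of (Kontkanen and Myllymäki, 2007). Applying the inequality for $K=\sigma,\sigma+2,\dots,\alpha\sigma-2$ gives the first claim.

For fixed $K$, Jeffreys' prior has $C(K)/C(1)=(K/2)_n/(1/2)_n=\Theta(n^{(K-1)/2})$. By (9), the same order holds for qNML, which gives the second claim.

## APPENDIX B: PROOF OF LEMMA 4

We add a sparse random set $I$ to a random set $S$. Step 1 shows that if $S$ is irredundant, then $S\cup I$ is almost always close to an irredundant set. Step 2 shows that if $S$ misses few edges, then $S\cup I$ is almost never close to one. Both steps assume short edges, and Step 3 removes this assumption.

Put $\gamma=\eta/5$, $\kappa=2^{-5/\gamma}/48$, $\epsilon=\gamma\kappa/180$, and

$$k=\lceil6\log_2m\rceil,\qquad\rho=\kappa/k,\qquad\ell=\lceil\gamma\log_2m\rceil,\qquad t=\lceil m^{1-2\gamma}\rceil\ .$$

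For large $m$, we have $k\le9\ln m$. Let $S\subseteq W$ be uniformly random. Independently of $S$, let $I$ contain each element of $W$ independently with probability $\rho$. Let $\mathcal E$ be the event that $(S\cup I)\setminus K$ is irredundant for some $K\subseteq I\setminus S$ with $|K|\le t(\ell+1)$.

In Steps 1 and 2, we assume that every edge has at most $k$ elements.

**Step 1.** We prove that

$$P(S\text{ is irredundant and }\mathcal E\text{ fails})\le4\cdot2^{-t}+(1-2^{-\ell})^t\ .\tag{10}$$

For $y\in W$, let $\Phi_y(T)$ state that $y\in T$ and that $T$ meets $D\setminus\{y\}$ for every edge $D\ni y$. A set $T$ is irredundant if and only if every $\Phi_y(T)$ is false. Each $\Phi_y$ is a CNF in the membership indicators of $T$, with clauses of at most $k$ literals and size at most $m^5$.

Apply Proposition 1 with $M=m^5$, repeating formulas if necessary, to the restriction that leaves $I$ free and agrees with $S$ elsewhere. Since $M^{1/\ell}\cdot24\rho k\le1/2$, the decision tree exists except with probability $4\cdot2^{-t}$.

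Condition on a restriction for which it exists. The set $S\cap I$ is still uniformly random in $I$. Query the membership in $S$ of the elements along the tree. From then on, every $\Phi_y$ has a decision tree of depth at most $\ell$ on the unqueried elements of $I$. Perform the following round up to $t$ times.

- If every $\Phi_y$ is identically false given the answers so far, stop. Let $K$ consist of the queried elements outside $S$. The set $(S\cup I)\setminus K$ agrees with the restriction and all the answers, so it is irredundant and $\mathcal E$ holds.
- Otherwise, choose a path to a true leaf in the tree of some $\Phi_y$, and query its at most $\ell$ elements. With conditional probability at least $2^{-\ell}$, the answers follow the path, in which case $S$ is not irredundant.

If $S$ is irredundant and $\mathcal E$ fails, then all $t$ rounds are of the second kind, and in none of them do the answers follow the path. This proves (10).

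**Step 2.** Fix $S$ with $|S|\le2m/3$ that misses at most $\epsilon m$ edges. We prove that

$$P(\mathcal E\mid S)\le\exp(-m^{1-2\gamma})\ .\tag{11}$$

Call an element of $W\setminus S$ *light* if it lies in at most $k$ missed edges. The missed edges have total size at most $k\epsilon m$, so at most $\epsilon m$ elements of $W\setminus S$ are not light. For a missed edge $D$, let $D'$ be its set of light elements. Discard each light $y$ for which $D'=\{y\}$ for some missed $D$. This discards at most $\epsilon m$ elements.

For each remaining light $y$, put

$$w_y:=\sum_{\text{missed }D\ni y}\frac1{|D'|-1},\qquad N_y:=\{y\}\cup\bigcup_{\text{missed }D\ni y}D'\ .$$

Each missed edge contributes at most two to $\sum_yw_y$, so at most $m/10$ elements have $w_y>20\epsilon$. At least $m/3-2\epsilon m-m/10\ge m/5$ elements therefore remain with $w_y\le20\epsilon$.

Each $N_y$ has at most $k^2$ elements, and each element belongs to at most $k^2$ of the sets $N_y$. Among these $m/5$ elements, we can thus greedily choose a set $J$ of size at least $m/(5k^4)$ such that the sets $N_y$, $y\in J$, are disjoint.

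Call $y\in J$ *covered* if $y\in I$ and $I$ meets $D'\setminus\{y\}$ for every missed $D\ni y$. Increasing events are positively correlated under a product measure (Harris, 1960). Using also $1-e^{-x}\ge x/(1+x)\ge e^{-1/x}$ for $x>0$, we obtain

$$P(y\text{ is covered})\ge\rho\prod_{\text{missed }D\ni y}\big(1-e^{-\rho(|D'|-1)}\big)\ge\rho\,e^{-w_y/\rho}\ge\rho\,m^{-\gamma}\ .$$

The last inequality holds because $w_y/\rho\le20\epsilon k/\kappa=\gamma k/9\le\gamma\ln m$.

These events depend on the disjoint sets $I\cap N_y$, so they are independent. The number of covered elements has mean $\mu\ge\rho\,m^{1-\gamma}/(5k^4)$. By the Chernoff bound, it exceeds $\mu/2>t(\ell+1)$ except with probability $e^{-\mu/8}\le\exp(-m^{1-2\gamma})$.

In that case, any $K\subseteq I\setminus S$ with $|K|\le t(\ell+1)$ avoids $N_y$ for some covered $y$. Then $y$ belongs to $T=(S\cup I)\setminus K$. Every edge containing $y$ meets either $S$ or $(I\cap N_y)\setminus\{y\}$, and both of these are subsets of $T\setminus\{y\}$. Hence $y$ has no private edge in $T$, and $\mathcal E$ fails. This proves (11).

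We have $P(|S|>2m/3)\le e^{-m/18}$ and $t2^{-\ell}\ge m^{1-3\gamma}/2$. Adding the bounds, we find that for edges of size at most $k$ and large $m$,

$$P(S\text{ is irredundant and misses at most }\epsilon m\text{ edges})\le\exp(-m^{1-4\gamma})\ .\tag{12}$$

**Step 3.** Now let the edges have any size. Given $S$, start with $Z=\emptyset$, and repeat the following while some edge $D$ has $|D\cap S|\le1$ and $|D\setminus Z|>k$. Choose such a $D$ and an element $y\in D$ with $D\cap S\subseteq\{y\}$, and add to $Z$ the first $k$ elements of $D\setminus(Z\cup\{y\})$ in a fixed order of $W$.

Throughout, $Z\cap S=\emptyset$, and each step is specified by one of at most $m^5$ pairs $(D,y)$. Let $h=\lceil m^{1-5\gamma}\rceil$. If the process lasts $h$ steps, then $S$ avoids one of at most $m^{5h}$ fixed sets of size $kh$. This has probability at most $m^{5h}2^{-kh}\le m^{-h}$.

Otherwise, the final $Z$ is one of at most $m^{5h}$ fixed sets. For each of them, consider the list of those sets $D\setminus Z$ that have at most $k$ elements. For the final $Z$, this list retains every edge with $|D\cap S|\le1$, and the intersections with $S$ are unchanged. Hence, if $S$ is irredundant and misses at most $\epsilon m$ edges in the original list, the same holds in the new list.

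By (12) and a union bound, the fraction in Lemma 4 is at most

$$m^{-h}+m^{5h}\exp(-m^{1-4\gamma})\le\exp(-m^{1-5\gamma})$$

for large $m$. Since $5\gamma=\eta$, this completes the proof.
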